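\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\DeclareMathOperator{\RN}{RN}

\title{\bf On the gap between the maximum relative error and the bound $(n-1)u$ for floating-point powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When $x^n$ is computed by iterated multiplications in precision-$p$ binary floating-point arithmetic, with $n \leq 2^{p/2}$, the relative error is known to be at most $(n-1)u$, where $u=2^{-p}$. We show how far this can be improved. For each fixed $n \geq 3$, the maximum error is $(n-1)u-\Theta(u^{1+1/n})$ as $p \to \infty$. The factor $n-1$ cannot be lowered to $n-2$ if $2 \leq n \leq p/(4\log_2 p)$, and it can if $12p \leq n \leq 2^{p/2}$. For any other fixed multiplication scheme that forms an odd power beyond the first, the maximum error is $(n-1)u-\Theta(u^{1+1/d})$, where $d<n$ is an explicit $2$-adic invariant of the scheme.
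\end{abstract}

\textbf{Keywords:} floating-point arithmetic, exponentiation, worst cases, optimal error bound, integer-valued polynomials \\

\textbf{AMS Subject Classifications:} 65G50, 11J54, 13F20

\section{Introduction}

\subsection{Error bounds for floating-point powers}

We work in binary floating-point (FP) arithmetic of precision $p \geq 2$, with no limit on the exponents, and we put $u=2^{-p}$. The FP numbers of $[1,2]$ are thus the multiples of $2u$. The function $\RN$ rounds to nearest, with ties either to even or away from zero. The \emph{naive algorithm} for $x^n$ computes
\[
\widehat{x}_1 = x, \qquad \widehat{x}_j = \RN(x \cdot \widehat{x}_{j-1}) \quad (2 \leq j \leq n).
\]
Let $E_n$ be the maximum of its relative error over all nonzero FP numbers $x$.

The textbook analysis~\cite{Hig02} gives $E_n \leq (1+u)^{n-1}-1$. Graillat, Lef\`evre and Muller~\cite{GLM} removed the terms of higher order: they proved that
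\begin{equation}\label{eq:known}
E_n \leq (n-1) \cdot u
\end{equation}
for $p \geq 5$ and $n \leq \sqrt{2^{1/3}-1} \cdot 2^{p/2}$. Rump, B\"unger and Jeannerod~\cite{RBJ} then obtained the same bound for the product of any $n$ FP numbers, in any order, when $n-1<2^{p/2}$. See~\cite{BJMM} for a survey of the area.

For some computations, such as the basic operations~\cite{JR} and complex multiplication~\cite{BPZ}, error bounds come with families of inputs that prove their sharpness. For~\eqref{eq:known}, the evidence in~\cite{GLM} is numerical. For example, an error of $4.7805\cdots u$ is reported for $n=6$ and $p=53$, and the actual maximum is described as out of reach. An exhaustive search in single precision is also used there to lower the bound to $(n-2.8104)u$ for $10 \leq n \leq 2088$. We know of no published proof that~\eqref{eq:known} is asymptotically optimal. The difficulty is that a single input has to drive all the $n-1$ roundings.

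This leaves two questions. How large is the gap between $E_n$ and $(n-1)u$? And from which $n$ on can a whole unit be taken off the factor $n-1$?

\subsection{Multiplication schemes}

We answer the first question for more than the naive algorithm. A \emph{scheme} for $x^n$, $n \geq 2$, is a way of parenthesizing the product of $n$ copies of $x$. In other words, it is a full binary tree $T$ with $n$ leaves, in which the order of the two children of a node is ignored. A leaf has the value $x$, and an internal node $v$ with children $v'$, $v''$ has the value $y_v=\RN(y_{v'}y_{v''})$. Algorithms that reuse intermediate results, such as binary powering, unfold into schemes.

Let $E_T$ be the maximum relative error of the value at the root. We define the \emph{gap} $G_T$ by
\[
E_T = (n-1-G_T) \cdot u,
\]
and write $G_n$ for the gap of the naive algorithm. These quantities depend on $p$. By symmetry and scaling, it is enough to consider inputs $1 \leq x<2$, and we do so throughout.

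The \emph{size} of a node is the number of leaves of its subtree. Let $A$ be the set of the sizes that occur in $T$, that is, the set of exponents $a$ for which the scheme forms $x^a$. It always contains $1$, $2$ and $n$. We define
\begin{equation}\label{eq:d}
d(T) = \min \bigl\{ \deg P : P \in \mathbb{R}[X], \ P(0) \in 1+2\mathbb{Z}, \ P(a) \in 2\mathbb{Z} \text{ for all } a \in A \bigr\}.
\end{equation}
This integer does not depend on $p$. A greedy rule that computes it is given in Section~\ref{sec:binary}.

\subsection{The size of the gap}

Our main result is that $d(T)$ governs the gap.

\begin{theorem}\label{thm:main}
Let $T$ be a scheme and $d=d(T)$. There are positive constants $c$, $C$ and $p_0$, depending on $T$ only, such that for all $p \geq p_0$:
\begin{itemize}
\item[(a)] $G_T \leq C \cdot u^{1/d}$;
\item[(b)] if $A$ contains an odd integer larger than $1$, then $G_T \geq c \cdot u^{1/d}$.
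\end{itemize}
\end{theorem}

Part (a) shows that $(n-1)u$ is asymptotically optimal for every scheme. The assumption of part (b) holds for all schemes when $n$ is odd, and for the naive algorithm when $n \geq 3$.

\begin{corollary}\label{cor:naive}
Let $n \geq 3$ be fixed. As $p \to \infty$,
\[
E_n = (n-1) \cdot u - \Theta\bigl(u^{1+1/n}\bigr).
\]
Moreover, if $p$ is large enough, then $E_T>E_n$ for every other scheme $T$ for $x^n$.
\end{corollary}

Schemes of equal cost may have gaps of different orders. For $x^{15}$, left-to-right and right-to-left binary powering both use six multiplications, and their gaps are of orders $u^{1/3}$ and $u^{1/7}$.

The second question needs bounds that are uniform in $n$.

\begin{theorem}\label{thm:uniform}
The naive algorithm has the following properties.
\begin{itemize}
\item[(a)] For all $n \geq 2$, we have $E_n \geq \bigl(n-1-8n^2u^{1/(2n)}\bigr) \cdot u$.
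\item[(b)] If $6p \leq n \leq 2^{p/2}$, then $E_n \leq \bigl(n-\frac{n}{6p}\bigr) \cdot u$.
\end{itemize}
\end{theorem}

If $2 \leq n \leq p/(4\log_2 p)$, part (a) gives $G_n \leq 1/(2\log_2^2 p)$, so that no fixed multiple of $u$ can be subtracted from~\eqref{eq:known} in that range. If $12p \leq n \leq 2^{p/2}$, part (b) gives $E_n \leq (n-2)u$. This answers the second question up to a factor $\mathcal{O}(\log p)$. In single precision, part (b) is better than $(n-2.8104)u$ from $n=405$ on.

Section~\ref{sec:prelim} collects three lemmas. Theorems~\ref{thm:main} and~\ref{thm:uniform} are proved in Sections~\ref{sec:main} and~\ref{sec:uniform}. In Section~\ref{sec:worst} we show that, for a fixed scheme as in Theorem~\ref{thm:main}(b), the exact worst cases can be found in time polynomial in $p$. Section~\ref{sec:binary} deals with binary powering.

\section{Preliminary results}\label{sec:prelim}

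Fix a scheme and an input $x$. Let $\rho = y_{\mathrm{root}}/x^n-1$, and choose $\sigma = \pm 1$ such that $\sigma\rho=|\rho|$. For an internal node $v$, let $t_v=y_{v'}y_{v''}$ be the exact product, and let $s_v = t_v/2^{\lfloor \log_2 t_v\rfloor} \in [1,2)$ be its significand. We have
\[
y_v = t_v \cdot (1+u\varepsilon_v/s_v) \quad \text{with} \quad |\varepsilon_v| \leq 1.
\]
If $1 \leq t_v<2$, this reads $y_v=t_v+u\varepsilon_v$. Define
\begin{equation}\label{eq:loss}
\eta_v = 1-\sigma\varepsilon_v, \qquad
\lambda_v = 1-\frac{\sigma\varepsilon_v}{s_v} = \frac{(s_v-1)+\eta_v}{s_v}, \qquad
g = \sum_v \lambda_v .
\end{equation}
These numbers are nonnegative. We call $g$ the \emph{loss} of $x$. It is small only if every product lies just above a power of $2$ and is rounded by almost half an ulp in the direction $\sigma$.

\begin{lemma}\label{lem:loss}
If $nu \leq 1/2$, then $|\rho|/u$ differs from $n-1-g$ by at most $0.6\,n^2u$.
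\end{lemma}

\begin{proof}
Expand $1+\rho=\prod_v \bigl(1+\sigma u(1-\lambda_v)\bigr)$, where $v$ runs over the $n-1$ internal nodes. The linear terms add up to $\sigma(n-1-g)u$. With $z=(n-1)u \leq 1/2$, the terms of higher degree contribute at most $e^z-1-z \leq 0.6\,z^2$ in absolute value.
\end{proof}

\begin{lemma}\label{lem:d}
We have $d(T) \leq |A|$, and $d(T) \geq m$ whenever $\{1,\ldots,m\} \subseteq A$. In particular, $d(T)=n$ for the naive algorithm, and $2 \leq d(T) \leq n-1$ for every other scheme.
\end{lemma}

\begin{proof}
The polynomial $\prod_{a \in A}(1-X/a)$ is admissible in~\eqref{eq:d}, so $d(T) \leq |A|$. If $\deg P<m$, then $\sum_{j=0}^m(-1)^j\binom{m}{j}P(j)=0$. Hence $P(0)$ is even as soon as $P(1),\ldots,P(m)$ are, which is the second claim. Finally, if $|A|=n$, some node has size $n-1$. It is a child of the root, and its subtree contains all the sizes $1,\ldots,n-1$. By induction, $T$ is the naive scheme.
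\end{proof}

The next lemma is what allows one input to drive all the roundings. When $\theta$ is small, each of the numbers $\theta/u, \theta^2/u, \theta^3/u, \ldots$ varies much more slowly than the previous one. We can therefore set them one after the other, starting with the slowest.

\begin{lemma}\label{lem:targets}
Let $d \geq 2$ and $\tau=u^{1/d}$, with $p$ large enough in terms of $d$. For all real numbers $c_2,\ldots,c_d$, there is a multiple $\theta$ of $2u$ such that $\tau \leq \theta \leq 2\tau$ and
\[
\theta^i/u \equiv c_i+\mathcal{O}(\tau) \pmod 2 \qquad (2 \leq i \leq d).
\]
The implied constant depends on $d$ only.
\end{lemma}

\begin{proof}
Put $c_1=0$ and $\theta_{d+1}=\tau$. For $i=d,d-1,\ldots,1$, let $\theta_i$ be the smallest real number $\geq \theta_{i+1}$ such that $\theta_i^i/u \equiv c_i \pmod 2$. Then $\theta=\theta_1$ is a multiple of $2u$, and $\theta_i^i-\theta_{i+1}^i<2u$ for all $i$. It follows that $\theta_d<3^{1/d}\tau \leq \sqrt{3}\,\tau$ and that
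\[
\theta_i-\theta_{i+1} \leq 2u/\tau^{i-1} = 2\tau^{d-i+1}.
\]
By summation, $\theta-\theta_i=\mathcal{O}(\tau^{d-i+2})$ for $2 \leq i \leq d$. The case $i=d$ gives $\theta \leq 2\tau$ for large $p$. Therefore
\[
0 \leq \theta^i-\theta_i^i \leq i\theta^{i-1}(\theta-\theta_i) = \mathcal{O}(\tau^{d+1}) = \mathcal{O}(u\tau). \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

In this section $\tau=u^{1/d}$, the precision is large, and the implied constants depend on $T$ only. Since $d \geq 2$, we have $u \leq \tau^2$. The proof has two parts:
\begin{itemize}
\item from a polynomial that achieves the minimum in~\eqref{eq:d}, we build an input $x=1+\mathcal{O}(\tau)$ for which every product is rounded upwards by almost $u$;
\item conversely, we show that an input with a much smaller loss would give an admissible polynomial of degree less than $d$.
\end{itemize}

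\subsection{First part: building a bad input}

Let $P$ achieve the minimum in~\eqref{eq:d}, and write
\[
P(X)-(X-1) = \sum_{i=0}^d b_i\binom{X}{i}.
\]
Both $b_0=P(0)+1$ and $b_0+b_1=P(1)$ are even integers, hence so is $b_1$. Let $K>0$ be a constant, to be chosen below, and assume $K\tau \leq 1$. Apply Lemma~\ref{lem:targets} with $c_2=b_2+K\tau$ and $c_i=b_i$ for $3 \leq i \leq d$. Then $x=1+\theta$ is a FP number.

Let $a \in A$. In the expansion $x^a/u=\sum_i\binom{a}{i}\theta^i/u$, the terms $i=0,1$ are even integers and the terms $i>d$ are $\mathcal{O}(\tau)$. Therefore
\[
x^a/u \equiv P(a)-(a-1)+K\tau\binom{a}{2}+r_a \pmod 2,
\]
where $r_1=0$ and $r_a=\mathcal{O}(\tau)$, uniformly in $K$. Since $P(a)$ is even, the number
\[
z_a = x^a+uf_a, \quad \text{with} \quad f_a = a-1-K\tau\binom{a}{2}-r_a,
\]
is a multiple of $2u$. Also, $z_1=x$ and $f_a=\mathcal{O}(1)$. If $a$, $b$ and $a+b$ belong to $A$, then
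\begin{equation}\label{eq:step}
\frac{z_{a+b}-z_az_b}{u} = f_{a+b}-x^bf_a-x^af_b-uf_af_b = 1-K\tau ab+\mathcal{O}(\tau),
\end{equation}
again uniformly in $K$.

Now fix $K$ larger than the constant implied in~\eqref{eq:step}. For large $p$, the right-hand side of~\eqref{eq:step} lies in the open interval $(0,1)$, and all the numbers $z_a$ and $z_az_b$ lie in $[1,2)$. Hence $\RN(z_az_b)=z_{a+b}$. By induction on the tree, every node of size $a$ has the value $z_a$. The relative error at the root is
\[
uf_n/x^n = \bigl(n-1-\mathcal{O}(\tau)\bigr) \cdot u,
\]
which proves part (a).

\subsection{Second part: no input is much worse}

\begin{lemma}\label{lem:structure}
Assume that $A$ contains an odd integer $b \geq 3$. There are constants $g_0,c_1>0$, depending on $T$ only, with the following property. If $x=1+\theta$ has loss $g$ and $g'=g+u \leq g_0$, then
\begin{equation}\label{eq:theta}
c_1\tau \leq \theta = \mathcal{O}(g')
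\end{equation}
and
\begin{equation}\label{eq:cong}
x^a/u+\sigma(a-1) \equiv \mathcal{O}(g') \pmod 2 \qquad (a \in A).
\end{equation}
\end{lemma}

\begin{proof}
We take $g_0$ as small as needed. Let $\alpha=\log_2 x \in [0,1)$. At an internal node $v$ of size $a$, we have $\log_2t_v=a\alpha+\mathcal{O}(u)$, and $s_v-1 \leq 2g$ by~\eqref{eq:loss}. Thus $a\alpha$ is within $\mathcal{O}(g')$ of an integer. This applies to $a=2$ and $a=b$, so the same is true of $\alpha=b\alpha-\frac{b-1}{2} \cdot 2\alpha$. If $\alpha$ were close to $1$, then $x^2$ would be just below $4$, and a node of size $2$ would have $s_v$ close to $2$. This contradicts $s_v-1 \leq 2g$. Hence $\theta=\mathcal{O}(g')$.

All the products $t_v$ now lie in $[1,2)$, so all the numbers $y_v/u$ are even integers. If $v$ has size $a$, a product over the $a-1$ internal nodes $w$ of its subtree gives
\[
\frac{y_v}{u} = \frac{x^a}{u}\prod_w\bigl(1+\sigma u(1-\lambda_w)\bigr) = \frac{x^a}{u}+\sigma(a-1)+\mathcal{O}(g').
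\]
This is~\eqref{eq:cong}.

It remains to bound $\theta$ from below. Map each real polynomial of degree less than $d$ to the vector of its values modulo $2$ on $\{0\} \cup A$. The image is compact, because it is also the image of the polynomials $\sum_{i<d}\beta_i\binom{X}{i}$ with $0 \leq \beta_i \leq 2$. By~\eqref{eq:d}, it does not contain $(1,0,\ldots,0)$. So there is a constant $\kappa>0$ such that, if $\deg Q<d$ and $Q(0)$ is odd, then $Q(a)$ is at distance at least $\kappa$ from $2\mathbb{Z}$ for some $a \in A$. We apply this to
\[
Q(X) = \sigma(X-1)+\sum_{i=0}^{d-1}\binom{X}{i}\frac{\theta^i}{u}.
\]
Its degree is less than $d$, the value $Q(0)=2^p-\sigma$ is odd, and $Q(a)$ differs from the left-hand side of~\eqref{eq:cong} by $\mathcal{O}(\theta^d/u)$. Therefore $\kappa \leq \mathcal{O}(g')+\mathcal{O}(\theta^d/u)$. If $g_0$ is small enough, the first term is at most $\kappa/2$, and we obtain $\theta \geq c_1\tau$.
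\end{proof}

By~\eqref{eq:theta}, every input satisfies $g+u \geq \min(g_0,c_2\tau)$ for some constant $c_2>0$. Since $u \leq \tau^2$, Lemma~\ref{lem:loss} gives $G_T \geq c_2\tau/2$ for large $p$. This proves part (b).

\subsection{Application to the naive algorithm}

For the naive algorithm with $n \geq 3$, we have $3 \in A$ and $d=n$, so $G_n=\Theta(u^{1/n})$. Each of the finitely many other schemes has $d \leq n-1$ by Lemma~\ref{lem:d}. By part (a), its gap is at most $Cu^{1/(n-1)}$, which is less than $G_n$ for large $p$. This proves Corollary~\ref{cor:naive}.

\section{Proof of Theorem~\ref{thm:uniform}}\label{sec:uniform}

We now consider only the naive algorithm, and we index its internal nodes by their sizes $j=2,\ldots,n$.

\subsection{First part: small exponents}

We choose the digits of the input from right to left, one digit for each multiplication. Lifting of this kind is a classical way of building hard cases for a single operation; see~\cite{Parks}.

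Let $q=2^{\lfloor p/(2n)\rfloor}$. Then $q^{2n}u \leq 1$ and $1/q<2u^{1/(2n)}$, so it suffices to prove $G_n \leq 4n^2/q$. This is obvious if $q<4n$. We therefore assume $q \geq 4n \geq 8$.

Put $x_0=1+1/q$, so that $x_0^n \leq e^{1/4}<4/3$. We look for a FP number
\[
x = x_0+h, \qquad h = 2uk, \qquad k = \sum_{i=0}^{n-2}k_iq^i, \qquad k_i \in \{0,\ldots,q-1\}.
\]
Whatever the digits are, $h \leq 2/q^3$ and $h^2/u \leq 4/q^2$. We replace $x^j$ by its linear approximation $L_j=x_0^j+jhx_0^{j-1} \leq x^j$. We have $L_1=x$ and
\[
L_j = xL_{j-1}-(j-1)h^2x_0^{j-2}, \qquad
\frac{L_j}{u} = \frac{x_0^j}{u}+\frac{2jk(q+1)^{j-1}}{q^{j-1}}.
\]
Modulo $2$, the number $L_j/u$ depends only on $k_0,\ldots,k_{j-2}$, and the last of these digits contributes $2jk_{j-2}/q$. As $k_{j-2}$ varies, this contribution runs through a subgroup of $\mathbb{R}/2\mathbb{Z}$ with spacing at most $2j/q$. Starting from $f_1=0$, we can thus choose, for $j=2,\ldots,n$ in turn, a digit $k_{j-2}$ and a real number $f_j$ such that
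\[
L_j/u+f_j \in 2\mathbb{Z} \qquad \text{and} \qquad 1-2j/q \leq f_j-x_0f_{j-1}<1.
\]
By induction, $0 \leq f_j \leq 1+x_0+\cdots+x_0^{j-2} \leq 4j/3$. The numbers $z_j=L_j+uf_j$ are multiples of $2u$, with $z_1=x$, and
\[
\frac{z_j-xz_{j-1}}{u} = (f_j-x_0f_{j-1})-hf_{j-1}-(j-1)x_0^{j-2}\,\frac{h^2}{u}.
\]
The two subtracted terms are nonnegative, and their sum is at most $\frac{4j}{3}(2/q^3+4/q^2) \leq j/q$. Hence
\[
0 < 1-3j/q \leq (z_j-xz_{j-1})/u < 1.
\]
Since $x \leq 1+2/q$, we also have $1 \leq xz_{j-1}<z_j \leq e^{1/2}+4nu/3<2$. It follows that $\widehat{x}_j=z_j$ and $\varepsilon_j \geq 1-3j/q$ for all $j \geq 2$. By telescoping the ratios $\widehat{x}_j/x^j$, we find
\[
\frac{\rho}{u} = \sum_{j=2}^n\frac{\varepsilon_j}{x^j}
\geq \sum_{j=2}^n\Bigl(1-\frac{3j}{q}\Bigr)\Bigl(1-\frac{2j}{q}\Bigr)
\geq n-1-\frac{5}{q}\sum_{j=2}^n j \geq n-1-\frac{4n^2}{q}.
\]
This proves part (a).

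\subsection{Second part: large exponents}

The assumption $6p \leq n \leq 2^{p/2}$ implies $p \geq 13$, $n \geq 78$ and $nu \leq 1/78$. By Lemma~\ref{lem:loss}, we have $|\rho|/u \leq n-0.4-g$. So it suffices to show that every input $x>1$ satisfies
\begin{equation}\label{eq:goal}
g \geq \frac{n}{6p}-0.4 .
\end{equation}
We may assume $g<n/78$, since otherwise~\eqref{eq:goal} holds.

\paragraph{All the products lie in $[1,2)$.}
Let $\alpha=\log_2x$, and let $\|\cdot\|$ be the distance to the nearest integer. The concavity of $\varphi \mapsto 1-2^{-\varphi}$ on $[0,1]$ gives
\[
\lambda_j \geq 1-1/s_j \geq \tfrac12\log_2s_j \geq \tfrac12\|\log_2t_j\|.
\]
Since $|\log_2t_j-j\alpha| \leq 2(j-2)u$, we get $\sum_{j=2}^n\|j\alpha\| \leq 2g+n^2u<n/39+1$.

If $\|\alpha\| \geq 1/(2n)$, then $|\sin\pi\alpha| \geq 3/(2n)$, so that
\[
\pi\sum_{j=2}^n\|j\alpha\| \geq \sum_{j=2}^n\sin^2(\pi j\alpha) \geq \frac{n-1}{2}-\frac{1}{2|\sin\pi\alpha|} \geq \frac{n}{6}-\frac12 .
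\]
This gives $n/19-1/6<n/39+1$, which is false for $n \geq 78$.

If $\alpha>1-1/(2n)$, then $t_j \geq 2^{j-1/2}(1-nu) \geq \frac23 \cdot 2^j$, while $t_j<2^j$ by the monotonicity of $\RN$. Hence $s_j \geq 4/3$ for all $j$, and $g \geq (n-1)/4$, which is also false.

Therefore $\alpha<1/(2n)$. This means that $x^n<\sqrt2$, and so $1 \leq t_j<\sqrt2\,(1+u)^n<2$ for all $j$.

\paragraph{A geometric sequence that is close to odd integers.}
Write $x=1+\theta$, where $\theta \geq 2u$, and put
\[
w_j = \theta x^j/u \qquad (0 \leq j \leq n-1).
\]
The first term $w_0$ is an even integer. From $n\theta \leq x^n-1<\sqrt2-1$ we get $0<w_j \leq 0.6 \cdot 2^p/n$. Let $\omega_j$ be the distance from $w_j$ to the nearest odd integer. We claim that
\begin{equation}\label{eq:omega}
\sum_{j=1}^{n-1}\omega_j \leq 3g .
\end{equation}
Write $\widehat{x}_j=x^j+ue_j$. From $e_1=0$ and $e_{j+1}=xe_j+\varepsilon_{j+1}$, we get $\theta|e_j| \leq x^j-1$. Hence
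\[
s_{j+1}-1 \geq \widehat{x}_j-1 \geq (\theta-u)|e_j| \geq \theta|e_j|/2 .
\]
On the other hand,
\[
(\widehat{x}_{j+1}-\widehat{x}_j)/u = w_j+\theta e_j+\sigma-\sigma\eta_{j+1}
\]
is an even integer. With $\mu=s_{j+1}-1+\eta_{j+1}$, we deduce
\[
\omega_j \leq \min(1,2\mu) \leq \frac{3\mu}{1+\mu} \leq \frac{3\mu}{s_{j+1}} = 3\lambda_{j+1},
\]
and~\eqref{eq:omega} follows.

\paragraph{A relation with the wrong parity.}
We now use the pigeonhole principle to find a near-relation between terms of a geometric sequence. This idea goes back to Thue and Pisot; see~\cite{Salem}. Here we first select the terms, so that the relation involves only a small share of the sum~\eqref{eq:omega}.

Let $\ell=\lfloor n/p\rfloor$, and consider the blocks $I_i=\{(i-1)\ell,\ldots,i\ell-1\}$ for $1 \leq i \leq p$. For $i=p,p-1,\ldots,1$, choose $a_i \in I_i$ so as to minimize
\[
W_i = \sum_{k>i}\omega_{a_k-a_i}.
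\]
Any translate of $I_i$ meets at most two blocks, so it contains at most two of the $a_k$. When we add up the values of $W_i$ over the $\ell$ possible choices of $a_i$, each $\omega_j$, $1 \leq j \leq n-1$, is therefore counted at most twice. By~\eqref{eq:omega}, the minimum satisfies $W_i \leq 6g/\ell$.

The set $\{1,\ldots,p\}$ has $2^{p-1}$ subsets $S$ of even cardinality, and the sums $\sum_{k \in S}w_{a_k}$ all lie between $0$ and $0.6 \cdot 2^pp/n$. Subtracting the two closest sums, we obtain coefficients $c_k \in \{-1,0,1\}$ such that
\[
\Bigl|\sum_{k=1}^pc_kw_{a_k}\Bigr| \leq \frac{0.6 \cdot 2^p}{2^{p-1}-1} \cdot \frac{p}{n} \leq \frac{1.4}{\ell},
\]
where the number of nonzero $c_k$ is even and positive. Let $i$ be the first index with $c_i \neq 0$. Dividing by $x^{a_i} \geq 1$ gives
\[
\Bigl|c_iw_0+\sum_{k>i}c_kw_{a_k-a_i}\Bigr| \leq \frac{1.4}{\ell}.
\]
The term $c_iw_0$ is even, and the sum over $k>i$ has an odd number of nonzero terms. So the expression between the bars is within $W_i$ of an odd integer. Hence $1 \leq (1.4+6g)/\ell$, that is,
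\[
g \geq \frac{\ell-1.4}{6} \geq \frac{n/p-2.4}{6}.
\]
This is~\eqref{eq:goal}, and part (b) is proved.

\section{Can the worst cases be found?}\label{sec:worst}

An exhaustive search examines $2^{p-1}$ inputs. Because the two bounds of Theorem~\ref{thm:main} match, a bounded number of inputs is enough.

\begin{theorem}\label{thm:list}
Fix a scheme $T$ for which $A$ contains an odd integer larger than $1$. There is an algorithm that, given $p$, lists in time polynomial in $p$ a set of inputs containing every $x \in [1,2)$ at which $E_T$ is attained. The size of this set is bounded in terms of $T$ only. In particular, $E_T$ can be computed exactly in time polynomial in $p$.
\end{theorem}

\begin{proof}
We may assume that $p$ is large, and we use the notation of Section~\ref{sec:main}. Let $x=1+\theta$ be a worst case. By Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:loss}, its loss is $\mathcal{O}(\tau)$. Lemma~\ref{lem:structure} then gives $\theta=\Theta(\tau)$ and
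\[
\sum_{i=1}^d\binom{a}{i}\frac{\theta^i}{u} \equiv \mathcal{O}(\tau) \pmod 1 \qquad (a \in A).
\]
Since $|A| \geq d$, we can select $d$ of these relations. Their integer matrix is invertible, because a nonzero polynomial of degree at most $d$ cannot vanish at $0$ and at $d$ other points. If $D$ is the absolute value of its determinant, there are integers $m_i$ such that
\[
D\theta^i/u = m_i+\mathcal{O}(\tau) \qquad (1 \leq i \leq d).
\]
The left-hand side is $\Theta(\tau^{i-d})$. So the $m_i$ are positive, $m_d=\mathcal{O}(1)$, and
\[
(um_i/D)^{1/i} = \theta \cdot \bigl(1+\mathcal{O}(\tau^{d-i+1})\bigr).
\]
Raising this to the power $i-1$ and multiplying by $D/u$, we obtain
\[
\bigl(2^pD\,m_i^{i-1}\bigr)^{1/i} = m_{i-1}+\mathcal{O}(1) \qquad (2 \leq i \leq d).
\]
There are thus $\mathcal{O}(1)$ choices for $m_d$, then $\mathcal{O}(1)$ choices for $m_{d-1}$, and so on. Each step takes one integer root of a number of $\mathcal{O}(p)$ bits. Finally, $\theta/u$ is the integer nearest to $m_1/D$. We evaluate the error of each candidate in exact rational arithmetic.
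\end{proof}

In the simplest case, this search can be done symbolically.

\begin{property}\label{prop:cube}
Let $p$ be a large enough multiple of $3$, and let $\tau=2^{-p/3}$. The only worst case in $[1,2)$ for $x^3$ is $x=1+\tau-\tau^2/2$, and
\[
E_3 = \frac{1+3\tau+\frac32\tau^2}{\bigl(1+\tau-\frac12\tau^2\bigr)^3}-1 = 2u-\frac{21}{4}u^{4/3}+\mathcal{O}(u^{5/3}).
\]
\end{property}

\begin{proof}
For this input, $x^2=1+2\tau-u+u\tau/4$, so $\widehat{x}_2=1+2\tau$. Then $x\widehat{x}_2=1+3\tau+\frac32\tau^2-u$ is a midpoint, which both tie-breaking rules round upwards when $p \geq 9$. This gives the stated error.

Now let $x=1+\theta$ be any worst case. By Lemmas~\ref{lem:loss} and~\ref{lem:structure}, the numbers $\theta$, $\eta_2$, $\eta_3$ are $\mathcal{O}(\tau)$, and
\begin{equation}\label{eq:budget}
5\theta+\eta_2+\eta_3 \leq 21\tau/4+\mathcal{O}(\tau^2).
\end{equation}
The integers $\widehat{x}_2/u$ and $(\widehat{x}_3-\widehat{x}_2)/u=\theta\widehat{x}_2/u+\varepsilon_3$ are even. Hence, modulo $2$,
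\begin{equation}\label{eq:cube}
\theta^2/u \equiv 1+\sigma\eta_2, \qquad \theta^3/u \equiv 1+\sigma(\eta_3-2\eta_2-\theta)+\mathcal{O}(\tau^2).
\end{equation}
Since $5 \cdot 3^{1/3}>21/4$, the odd integer close to $\theta^3/u$ is $1$, so $\theta=\tau+\mathcal{O}(\tau^2)$. The first congruence then gives $\theta=\tau+a\tau^2+b\tau^3$, with $a$, $b$ bounded and $2a$ odd. As $\theta$ is a multiple of $2u$, the number $b$ is an even integer. The same congruence now yields $\sigma\eta_2=(a^2+2b)\tau+\mathcal{O}(\tau^2)$, where $a^2+2b \in \frac14+2\mathbb{Z}$. By~\eqref{eq:budget}, this forces $a^2+2b=1/4$, $\sigma=1$ and $\eta_3=\mathcal{O}(\tau^2)$. The second congruence of~\eqref{eq:cube} gives $3a=-3/2$, so $a=-1/2$ and $b=0$.
\end{proof}

The successive adjustments of Lemma~\ref{lem:targets} are also useful in a fixed format. For $p=53$ and $n=6$, adjustments of this kind lead to
\[
x = 4513476621106466/2^{52}.
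\]
For this input and $1 \leq j \leq 6$,
\begin{multline*}
2^{52}(\widehat{x}_j-1) = 9876993735970\,j+21661562602\binom{j}{2}+47506691\binom{j}{3}\\
+104189\binom{j}{4}+228\binom{j}{5}+\binom{j}{6}.
\end{multline*}
To four decimals, $\varepsilon_2,\ldots,\varepsilon_6$ are $0.9944$, $0.9914$, $0.9911$, $0.9929$ and $0.9956$. The relative error is $4.9220\cdots u$, against $4.7805\cdots u$ for the example of~\cite{GLM}. We do not claim that this is the maximum.

\section{What about binary powering?}\label{sec:binary}

To apply Theorem~\ref{thm:main} to a given scheme, we need the value of $d(T)$. It can be read off from a $2$-ordering of $A$ in the sense of Bhargava~\cite{Bha}, whose basis of integer-valued polynomials is used in the proof below.

Let $\nu$ be the $2$-adic valuation, with $\nu(0)=\infty$. Start from $\Pi_0=1$. For $k=0,\ldots,|A|-1$, choose an element $b_k$ of $A$ that minimizes $\nu(\Pi_k(b_k))$, and put $\Pi_{k+1}=(X-b_k)\Pi_k$.

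\begin{property}\label{prop:greedy}
The integer $d(T)$ is the smallest $k$ such that
\begin{equation}\label{eq:greedy}
\nu(\Pi_k(0)) < \min_{a \in A}\nu(\Pi_k(a)).
\end{equation}
\end{property}

\begin{proof}
Inequality~\eqref{eq:greedy} holds for $k=|A|$. Let $k$ be the first index for which it holds. The polynomial $\Pi_k/2^{\nu(\Pi_k(0))}$ is odd at $0$ and even on $A$, so $d(T) \leq k$.

Let $R$ be the ring of rational numbers with odd denominator. For $i<k$, the polynomial $B_i=\Pi_i/\Pi_i(b_i)$ maps $\{0\} \cup A$ into $R$. It vanishes at $b_0,\ldots,b_{i-1}$ and equals $1$ at $b_i$. Suppose that $P=\sum_{i<k}\beta_iB_i$ is even on $A$. Evaluating at $b_0,b_1,\ldots,b_{k-1}$ in turn shows that all the $\beta_i$ belong to $2R$. Thus $P(0) \in 2R$ is not an odd integer, and $d(T) \geq k$.
\end{proof}

Take $n=2^m-1$ with $m \geq 2$. The two usual binary methods both need $2m-2$ multiplications.
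\begin{itemize}
\item The left-to-right method alternates squarings and multiplications by $x$. Its set $A=\{1,2,3,6,7,14,15,\ldots\}$ contains no multiple of $4$. The polynomial $\binom{X-1}{3}$ equals $-1$ at $0$, and it is even at every positive integer that is not a multiple of $4$. Together with Lemma~\ref{lem:d}, this gives $d=3$.
\item The right-to-left method forms the even exponents $2,4,\ldots,2^{m-1}$ and the odd exponents $1,3,7,\ldots,2^m-1$. Suppose that the first $i$ odd exponents and the first $j$ even ones have been chosen. Then $\Pi_{i+j}$ has valuation $i(i+1)/2$ at each remaining odd exponent. It has valuation $j(j+1)/2$ at each remaining even exponent, and at $0$. So the increasing order $1,2,3,4,7,8,\ldots$ is a valid sequence of choices, and the two sides of~\eqref{eq:greedy} are equal until $A$ is exhausted. Hence $d=2m-1$.
\end{itemize}
Since $n$ is odd, both parts of Theorem~\ref{thm:main} apply. Table~\ref{tab:orders} gives the result.

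\begin{table}[htb]
\caption{Maximum relative error for $x^n$, with $n=2^m-1$ fixed and $p \to \infty$.}
\label{tab:orders}
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{|l|c|l|}
\hline
\text{scheme} & d & \text{maximum relative error} \\
\hline\hline
\text{left-to-right binary} & 3 & (n-1)u-\Theta(u^{4/3}) \\
\hline
\text{right-to-left binary} & 2m-1 & (n-1)u-\Theta(u^{1+1/(2m-1)}) \\
\hline
\text{naive} & n & (n-1)u-\Theta(u^{1+1/n}) \\
\hline
\end{array}
\]
\end{table}

\section{Conclusion}

For fixed $n \geq 3$ and large $p$, the bound $(n-1)u$ for the naive algorithm can be improved by a term of order $u^{1+1/n}$ and by no more, and every other multiplication scheme has a larger maximum error. These statements are asymptotic, and they do not rank the schemes in a given IEEE format. The bounds of Theorem~\ref{thm:uniform} are explicit.

Two questions remain open. For schemes that form only even powers, such as repeated squaring, we have proved only part (a) of Theorem~\ref{thm:main}, because Lemma~\ref{lem:structure} needs an odd exponent to exclude inputs close to $\sqrt2$. Also, for large $p$, the first $n$ for which $E_n \leq (n-2)u$ lies between $p/(4\log_2p)$ and $12p$, and we do not know its exact order.

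\begin{thebibliography}{9}

\bibitem{Bha}
M.~Bhargava.
$P$-orderings and polynomial functions on arbitrary subsets of Dedekind rings.
\emph{J. Reine Angew. Math.}, 490:101--127, 1997.

\bibitem{BJMM}
S.~Boldo, C.-P. Jeannerod, G.~Melquiond, and J.-M. Muller.
Floating-point arithmetic.
\emph{Acta Numerica}, 32:203--290, 2023.

\bibitem{BPZ}
R.~Brent, C.~Percival, and P.~Zimmermann.
Error bounds on complex floating-point multiplication.
\emph{Math. Comp.}, 76(259):1469--1481, 2007.

\bibitem{GLM}
S.~Graillat, V.~Lef\`evre, and J.-M. Muller.
On the maximum relative error when computing $x^n$ in floating-point arithmetic.
arXiv:1402.2991, 2014. Journal version in \emph{Numer. Algorithms}, 70:653--667, 2015.

\bibitem{Hig02}
N.~J. Higham.
\emph{Accuracy and Stability of Numerical Algorithms}.
SIAM, second edition, 2002.

\bibitem{JR}
C.-P. Jeannerod and S.~M. Rump.
On relative errors of floating-point operations: optimal bounds and applications.
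\emph{Math. Comp.}, 87(310):803--819, 2018.

\bibitem{Parks}
M.~Parks.
Number-theoretic test generation for directed rounding.
\emph{IEEE Trans. Comput.}, 49(7):651--658, 2000.

\bibitem{RBJ}
S.~M. Rump, F.~B\"unger, and C.-P. Jeannerod.
Improved error bounds for floating-point products and Horner's scheme.
\emph{BIT}, 56(1):293--307, 2016.

\bibitem{Salem}
R.~Salem.
\emph{Algebraic Numbers and Fourier Analysis}.
Heath, 1963.

\end{thebibliography}

\end{document}
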